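# EXACT CONVERGENCE CONDITIONS FOR BLOCK ITERATIONS ON CLASSES OF SEMIDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study block iterations for a consistent system

$$(1)\qquad Ax=b,\quad b\in R(A),$$

whose $n$ by $n$ matrix is Hermitian and positive semidefinite (HPSD). The matrix is partitioned into $k\ge2$ block rows and columns,

$$(2)\qquad A=(A_{ij})=D-L-L^*.$$

Here $D=\operatorname{diag}(D_1,\dots,D_k)$ with $D_i=A_{ii}$, and $L$ is strictly block lower triangular. The $D_i$ may be singular. We write $N(A)$, $R(A)$ and $A^+$ for the null space, range and Moore–Penrose inverse. We write $(x,y)=y^*x$, $e$ for a vector of ones, and $J=ee^T$.

An iteration is *convergent for* $A$ if its iterates tend to a solution of (1) for every $b\in R(A)$ and every starting vector. A splitting $A=B-C$ gives the iteration

$$(3)\qquad x^{m+1}=x^m+B^+(b-Ax^m),$$

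with iteration matrix $T=I-B^+A$. Keller [1965] analyzed nonsingular $B$ by means of the matrix $P=B+B^*-A$. His analysis extends to singular $B$ as follows.

**Theorem 1 [Schreiber [1982]]:**

(i) If $P$ is HPSD and $N(P)\subset N(B)$, then (3) is convergent for $A$. These conditions are also necessary when $B$ is HPSD and $N(B)\subset N(A)$.

(ii) Block SOR, given by $B=\omega^{-1}D-L$ with real $\omega\neq0$, is convergent for $A\ne0$ if and only if $0<\omega<2$.

Schreiber leaves open the case of a general splitting with indefinite $P$. Lee, Wu, Xu and Zikatanov [2006] later characterized convergence in the energy seminorm; see also Frommer, Nabben and Szyld [2008]. The rate bounds of Oswald and Zhou [2017] and of Yu and Diakonikolas [2026] also rest on a decrease of the energy. For nonsingular $A$ and $B$, strict decrease means that $P$ is positive definite, so this approach does not settle the indefinite case.

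Part (ii) decides convergence for a whole class of matrices from the parameter of the method alone. We obtain conditions of this kind with no assumption on $P$.

**Definition:** Let $0\le\mu_-\le1\le\mu_+$. The class $\mathcal A$ consists of the HPSD matrices (2), with $k$ blocks of any sizes, for which

$$\mu_-D\le A\le\mu_+D .$$

The choice $\mu_-=0$, $\mu_+=k$ admits every HPSD matrix with $k$ blocks. We call this the *full class*.

We prove four theorems.

- Theorem 2 treats methods formed from block solves and scalar weights, among them block Jacobi, SOR and SSOR. It gives necessary and sufficient conditions for such a method to be regular and convergent on $\mathcal A$. Regularity, defined below, is automatic for triangular weights with nonzero diagonal.
- Theorem 3 sharpens Theorem 1(ii). It replaces the unit disc by the exact set of eigenvalues, other than 1, that block SOR has on $\mathcal A$.
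- Theorem 4 finds all real parameters for which accelerated overrelaxation (AOR) converges on the full class, for $k\ge3$. Some of these parameters make $P$ indefinite.
- Theorem 5 replaces the diagonal solves of SOR by arbitrary matrices. It decides exactly when the sweep converges for every HPSD matrix with given nonzero diagonal blocks.

For $k=2$, Theorem 3 reduces to the relation of Young [1954]. For $\omega=1$ and the full class its region is essentially known. It appears in the work of Swartworth et al. [2023] on numerical ranges of products of projections, and in that of Pratapsi et al. [2025] on Bargmann invariants, where circulant Gram matrices are also extremal. AOR is due to Hadjidimos [1978], who treated consistently ordered matrices. Sufficient conditions for definite matrices are given by Hadjidimos and Yeyios [1980]. Inexact solves that do not increase the energy are covered by Xu and Zikatanov [2002].

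Several of our tools are borrowed. The enlarged semidefinite system follows Griebel [1994]. The separation argument of Lemma 2 is modeled on Barker, Berman and Plemmons [1978], and multipliers that vary with the eigenvalue are familiar in control theory (Megretski and Rantzer [1997]). Describing an operator by gains and angles, as in Theorem 5, is the idea of the scaled relative graph (Ryu, Hannah and Yin [2022]). Li, Poon and Sze [2008] solve a related problem for sums of matrices.

## 2. Main Results

We first reduce convergence on $\mathcal A$ to a question about matrices of fixed order. We then solve that question for SOR and AOR, and finally consider inexact diagonal solves.

Choose a list $j(1),\dots,j(p)$ of block indices in which each of $1,\dots,k$ occurs. Let

$$\hat A=\big(A_{j(\alpha)j(\beta)}\big)_{\alpha,\beta=1}^p ,$$

and let $\hat D$ be its block-diagonal. Then $\hat A=E^*AE$, where the surjective map $E$ adds the $\alpha$th piece of a vector into block $j(\alpha)$. For a $p$ by $p$ matrix $X$, put $X\circ\hat A=(x_{\alpha\beta}A_{j(\alpha)j(\beta)})$. A complex $p$ by $p$ matrix $W$ of weights defines the method

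$$(4)\qquad x^{m+1}=x^m+EB^+E^*(b-Ax^m),\qquad B=W\circ\hat A .$$

For the list $1,\dots,k$ this is (3). Block SOR has the weights

$$(5)\qquad w_{\alpha\alpha}=1/\omega,\qquad w_{\alpha\beta}=1\ \ (\alpha>\beta),\qquad w_{\alpha\beta}=0\ \ (\alpha<\beta).$$

The same weights with the list $1,\dots,k,k,\dots,1$ give block SSOR.

Since $A$ is HPSD, $N(D_j)\subset N(A_{ij})$ (Schreiber [1982], Lemma 1). Hence every $X\circ\hat A$ vanishes on $N(\hat D)$ and has its range in $R(\hat D)$. We call (4) *regular for* $A$ if $B$ is nonsingular on $R(\hat D)$. This always holds when $W$ is triangular with nonzero diagonal.

**Lemma 1:** The method (4) is regular and convergent for $A$ if and only if

(a) $B-c\hat A$ is nonsingular on $R(\hat D)$ whenever $\operatorname{Re}c\le\frac12$, and

(b) no nonzero $u\in R(\hat D)$ satisfies both $\hat Au=0$ and $Bu\in R(\hat A)$.

**Proof:** Regularity is the case $c=0$ of (a), so we may assume it. We have $x^m=E\hat x^m$, where $\hat x^m$ is produced by (3) applied to $\hat A\hat x=E^*b$. If the latter iteration is convergent, so is (4). Conversely, if (4) is convergent, its residuals decay geometrically. The differences $\hat x^{m+1}-\hat x^m$ are then summable, and $\hat x^m$ tends to a solution.

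It remains to examine $T=I-B^+\hat A$. This matrix is the identity on $N(\hat D)$ and equals $I-B^{-1}\hat A$ on $R(\hat D)$. Its fixed vectors form $N(\hat A)$. Thus convergence means that all eigenvalues other than 1 lie in the open unit disc and that 1 has no nontrivial Jordan block. The second requirement is (b).

A number $\lambda\ne1$ is an eigenvalue exactly when $B-c\hat A$ is singular on $R(\hat D)$ for $c=1/(1-\lambda)$. Since $|\lambda|\ge1$ is equivalent to $\operatorname{Re}c\le\frac12$, the first requirement is (a). QED

For a $p$ by $p$ matrix $M$, let $[M]$ be the result of replacing $m_{\alpha\beta}$ by zero whenever $j(\alpha)\ne j(\beta)$. Let $\mathcal G$ be the closed convex cone of HPSD matrices $G$ of order $p$ with

$$\mu_-[G]\le G\le\mu_+[G].$$

When its indices are grouped by the value of $j(\alpha)$, each $G\in\mathcal G$ is a member of $\mathcal A$ with block-diagonal $[G]$.

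**Lemma 2:** For a $p$ by $p$ matrix $X$, the following are equivalent:

(a) $X\circ\hat A$ is nonsingular on $R(\hat D)$ for every $A\in\mathcal A$;

(b) $[XG^T]\ne0$ for every nonzero $G\in\mathcal G$;

(c) there is a matrix $\Delta=[\Delta]$ such that $\operatorname{Re}\operatorname{tr}(\Delta XG^T)>0$ for every nonzero $G\in\mathcal G$.

For the full class, the inequality in (c) says that $\Delta X+(\Delta X)^*$ is positive definite.

**Proof:** Let $A\in\mathcal A$ and $0\ne u=(u_1,\dots,u_p)\in R(\hat D)$. Let $F$ be the $n$ by $p$ matrix whose $\alpha$th column has $u_\alpha$ in block $j(\alpha)$ and zeros elsewhere. Put $G=F^*AF$. Then $[G]=F^*DF$, so $G\in\mathcal G$. Also $\operatorname{tr}G=(\hat Du,u)>0$. Direct multiplication gives

$$(6)\qquad u_\beta^*\big((X\circ\hat A)u\big)_\alpha=(XG^T)_{\alpha\beta}\qquad\text{when } j(\alpha)=j(\beta).$$

Therefore (b) implies (a).

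Conversely, given a nonzero $G\in\mathcal G$, take $A=G$, and let $u_\alpha$ be the coordinate vector of the index $\alpha$ within its block. Then $F=I$, and (6) lists all entries of $(X\circ\hat A)u$. Projecting $u$ on $R(\hat D)$ changes neither $(X\circ\hat A)u$ nor $(\hat Du,u)=\operatorname{tr}G>0$. Therefore (a) implies (b).

The set $\{[XG^T]:G\in\mathcal G,\ \operatorname{tr}G=1\}$ is compact and convex. It omits zero if and only if some real linear functional is positive on it. Every such functional has the form $M\mapsto\operatorname{Re}\operatorname{tr}(\Delta M)$ with $\Delta=[\Delta]$, and $\operatorname{tr}(\Delta[M])=\operatorname{tr}(\Delta M)$. So (b) and (c) are equivalent. For the full class, $G^T$ runs through all HPSD matrices, which gives the last assertion. QED

We can now state the general criterion. Let $W_i$ be the principal submatrix of $W$ on the indices $\alpha$ with $j(\alpha)=i$.

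**Theorem 2:** The method (4) is regular and convergent for every $A\in\mathcal A$ if and only if the following three conditions hold.

(i) Each $W_i$ is nonsingular, and $|1-e^TW_i^{-1}e|<1$.

(ii) For each $c$ with $\operatorname{Re}c=\frac12$, the matrix $X=W-cJ$ satisfies Lemma 2(c). The multiplier $\Delta$ may depend on $c$.

(iii) There are no nonzero $G\in\mathcal G$ and vector $y\in R(G)$ such that $Ge=0$ and $[WG^T-ey^T]=0$.

**Proof:** We first show that (iii) holds exactly when Lemma 1(b) holds throughout $\mathcal A$. Suppose that $0\neq u\in R(\hat D)$, $\hat Au=0$ and $Bu=\hat Av$. Form $F$ and $G$ as in Lemma 2. Since $Fe=Eu$ and $AEu=0$, we have $Ge=0$. By (6), $[WG^T-ey^T]=0$ for

$$y=F^*AEv\in R(F^*A^{1/2})=R(G).$$

Conversely, if $G$ and $y$ violate (iii), the pair $A,u$ built from $G$ in Lemma 2 satisfies $\hat Au=E^*Ge=0$ and $Bu=E^*y\in R(\hat A)$.

The necessity of (ii) and (iii) now follows from the lemmas. For (i), take for $A$ the identity of order $k$. Then $B=[W]$, and the iteration matrix of (4) is $\operatorname{diag}(1-e^TW_i^{-1}e)$.

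For sufficiency we must verify Lemma 1(a). Given $A\in\mathcal A$, put $A_t=(1-t)D+tA$ for $0\le t\le1$. These matrices belong to $\mathcal A$ and have block-diagonal $D$. Let $B_t=W\circ\hat A_t$, and work on $R(\hat D)$. By (ii) and Lemma 2 we may define

$$Z_t=(B_t-\tfrac12\hat A_t)^{-1}\hat A_t .$$

A number $\xi\ne0$ is an eigenvalue of $Z_t$ exactly when $B_t-c\hat A_t$ is singular for $c=\frac12+1/\xi$. By (ii), no such $\xi$ is purely imaginary.

The matrix $B_0-c\hat A_0$ is, after a permutation, the direct sum of the matrices $(W_i-cJ)\otimes D_i$. By (i),

$$\det(W_i-cJ)=(1-c\,e^TW_i^{-1}e)\det W_i\ne0\qquad\text{for }\operatorname{Re}c\le\tfrac12 .$$

Hence the nonzero eigenvalues of $Z_0$ have positive real part.

Zero is a semisimple eigenvalue of $Z_t$ if it is an eigenvalue at all. Indeed, $u=Z_tv$ and $Z_tu=0$ give $\hat A_tu=0$ and $B_tu=\hat A_tv$, so $u=0$ by (iii). For $t<1$ the rank of $\hat A_t$ equals that of $D$. Thus the number of nonzero eigenvalues of $Z_t$ is constant on $[0,1)$, and none of them can reach the imaginary axis there, even at zero.

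By continuity, the spectrum of $Z_1$ lies in the closed right half-plane. This gives Lemma 1(a) for $\operatorname{Re}c<\frac12$, and (ii) gives it for $\operatorname{Re}c=\frac12$. QED

Condition (iii) holds whenever

$$(7)\qquad \operatorname{Re}(Wv,v)>0\quad\text{for all nonzero } v\perp e .$$

To see this, take the trace in (iii) to get $\operatorname{tr}(WG^T)=e^Ty=0$. This contradicts (7), because $G^T$ is nonzero and HPSD with range in $e^\perp$.

On the full class, the choice $\Delta=I$ in (ii) asks that $W+W^*-J$ be positive definite. This is Keller's condition, since $B+B^*-\hat A=(W+W^*-J)\circ\hat A$. For the weights (5) with real $\omega$ it reads $0<\omega<2$. Other multipliers admit methods for which $P$ is indefinite.

From now on the list is $1,\dots,k$, so $[M]$ is the diagonal of $M$. For SOR, a cyclic symmetry lets us solve the equations of Lemma 2(b). Let $\zeta=\exp(2\pi\sqrt{-1}/k)$.

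**Theorem 3:** Let $\omega\ne0$ be complex, let $\lambda\ne1$, and let $z$ be any $k$th root of $\lambda$. Then $\lambda$ is an eigenvalue of the block-SOR matrix of some $A\in\mathcal A$ if and only if there are numbers $\mu_0,\dots,\mu_{k-1}\in[\mu_-,\mu_+]$ such that

$$(8)\qquad \sum_{l=0}^{k-1}\mu_l=k,\qquad \sum_{l=0}^{k-1}\frac{\mu_l}{1-z\zeta^l}=\frac k\omega .$$

**Proof:** Let $X=W-J/(1-\lambda)$, with $W$ given by (5). We must decide whether $X\circ A$ is singular on $R(D)$ for some $A\in\mathcal A$. If $\lambda=0$, then $X$ is upper triangular with diagonal entries $1/\omega-1$. Singularity is then equivalent to $\omega=1$, and so is (8).

Let $\lambda\ne0$. By Lemma 2, the question is whether a nonzero $G\in\mathcal G$ satisfies

$$(9)\qquad \sum_j x_{ij}g_{ij}=0,\qquad i=1,\dots,k.$$

Put $x'_{ij}=z^{j-i}x_{ij}$ and $g'_{ij}=\bar z^{-i}z^{-j}g_{ij}$. The map $G\mapsto G'$ is a diagonal congruence, so it takes $\mathcal G$ onto itself. Moreover,

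$$\sum_jx'_{ij}g'_{ij}=|z|^{-2i}\sum_jx_{ij}g_{ij}.$$

We may therefore replace $X$ by $X'$ in (9). Now

$$x'_{ij}=\frac{\delta_{ij}}\omega-\frac{z^d}{1-z^k},\qquad d\equiv j-i\pmod k,\quad 0\le d<k,$$

so $X'$ is circulant. Shifting both indices of a solution cyclically gives another solution in $\mathcal G$. The average of the $k$ shifts is a circulant solution with the same trace.

Thus it is enough to consider circulants with unit diagonal. Those in $\mathcal G$ are precisely the matrices

$$g_{ij}=\frac1k\sum_l\mu_l\zeta^{l(j-i)}$$

whose eigenvalues $\mu_l$ lie in $[\mu_-,\mu_+]$ and have sum $k$. For these, summing a geometric series gives

$$\sum_jx'_{ij}g_{ij}=\frac1\omega-\frac1k\sum_l\frac{\mu_l}{1-z\zeta^l}.\qquad\text{QED}$$

For $k=2$, write $\mu_0=1+\tau$ and $\mu_1=1-\tau$. Then (8) gives Young's relation $(\lambda+\omega-1)^2=\omega^2\tau^2\lambda$. For larger $k$, Theorem 3 requires no consistent ordering.

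On the full class the $\mu_l$ can be eliminated. Let $\Pi$ be the convex hull of the $k$th roots of unity.

**Corollary:** Let $\omega\ne0$ be real. A number $\lambda=z^k\ne1$ is a block-SOR eigenvalue for some matrix of the full class if and only if

$$(10)\qquad |z|^2+1-\omega\in(2-\omega)\,z\,\Pi .$$

**Proof:** As $(\mu_l/k)$ runs through all probability vectors, so does the probability vector $(q_l)$ proportional to $(\mu_l/|1-z\zeta^l|^2)$. Hence $v=\sum q_l\zeta^l$ runs through $\Pi$. The second equation of (8) becomes

$$0=\sum_lq_l\Big(|1-z\zeta^l|^2-\omega\big(1-\overline{z\zeta^l}\big)\Big)=|z|^2+1-\omega-2\operatorname{Re}(zv)+\omega\,\overline{zv}.$$

This says that $zv$ is real and $(2-\omega)zv=|z|^2+1-\omega$. For $\omega\ne2$ the second statement implies the first, and for $\omega=2$ we may take $v=0$. QED

For $0<\omega<2$, (10) implies $(|z|-1)(|z|+\omega-1)\le0$, so $|z|\le1$. Equality would make $1/z$ a vertex of $\Pi$ and $\lambda=1$. Together with (7), this recovers the convergence assertion of Theorem 1(ii).

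Next we consider block AOR,

$$B=\omega^{-1}(D-\gamma L),\qquad \gamma,\omega\text{ real},\quad\omega\ne0 .$$

It is Jacobi overrelaxation when $\gamma=0$ and SOR when $\gamma=\omega$. Let $k\ge3$ and $\gamma<2$. For $r>0$ put

$$\nu(r)=\frac{r^2+1-\gamma}{(2-\gamma)r}.$$

Where $0<\nu(r)\le1$ and $r\ne1$, put

$$\eta(r)=\arccos\min\Big\{1,\frac{\cos(\pi/k)}{\nu(r)}\Big\},\qquad
\Phi(r)=\gamma+\frac{\gamma(1-r^{2k})}{1+2r^k\cos k\eta(r)+r^{2k}} .$$

**Theorem 4:** Let $k\ge3$. Block AOR is convergent for every HPSD matrix with $k$ blocks if and only if $\gamma<2$ and $0<\omega<\omega_k(\gamma)$, where $\omega_k$ is given as follows.

(i) If $1\le\gamma<2$, then

$$\omega_k(\gamma)=\frac{2\gamma}{1+r_0^k},\qquad r_0=\frac{(2-\gamma)\cos(\pi/k)+\sqrt{\gamma^2-(2-\gamma)^2\sin^2(\pi/k)}}2 .$$

(ii) If $\gamma<1$ and $\gamma\ne0$, then $\omega_k(\gamma)$ is the minimum of $\Phi(r)$ for $r$ between $1-\gamma$ (included) and $1$ (excluded). If this minimum is not positive, no $\omega$ is admissible.

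(iii) $\omega_k(0)=2/k$.

**Proof:** The choice $A=I$ shows that $\omega>0$ is necessary. Next let $A$ have $J$, of order 2, as its leading submatrix, with zeros elsewhere. Then $B^+A$ has rank one and trace $\omega(2-\gamma)$. So $T$ has an eigenvalue greater than 1 if $\gamma>2$, and a nontrivial Jordan block at 1 if $\gamma=2$.

Assume, then, that $\omega>0$ and $\gamma<2$. The weights satisfy $\omega(W+W^*)=(2-\gamma)I+\gamma J$, so (7) holds. Only the eigenvalues other than 1 need to be examined. If $\gamma=0$, the eigenvalues of $D^+A$ fill $[0,k]$ as $A$ varies, and (iii) follows.

Let $\gamma\ne0$, and let $\Omega$ be the set of $\lambda\ne1$ described by (10) with $\gamma$ in place of $\omega$. The eigenvalues in question are the numbers $1-\omega(1-\lambda)/\gamma$ with $\lambda\in\Omega$. They all lie in the open unit disc exactly when

$$(11)\qquad \omega<f(\lambda)\equiv2\gamma\operatorname{Re}\frac1{1-\lambda}=\gamma+\frac{\gamma(1-|\lambda|^2)}{|1-\lambda|^2}\qquad\text{for all }\lambda\in\Omega .$$

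We show that $f$ has the minimum $\omega_k(\gamma)$ on $\Omega$.

Choose the root $z$ with argument $\varphi\in[-\pi/k,\pi/k]$, and let $r=|z|$. When $r>0$ and $\nu(r)>0$, condition (10) reads

$$\nu(r)\cos(\pi/k-|\varphi|)\le\cos(\pi/k).$$

This forces $\nu(r)\le1$, and it rules out $r=1$ because $\lambda\ne1$. For the remaining $r$ it is equivalent to $|\arg\lambda|\le\pi-k\eta(r)$. The inequality $\nu(r)\le1$ says that $r$ lies between $1-\gamma$ and 1, so $\gamma(1-r^{2k})>0$. Hence the least value of $f$ for such an $r$ is $\Phi(r)$.

If $\gamma<1$, then $0\notin\Omega$ and $\nu$ is positive, so this accounts for all of $\Omega$. As $r\to1$ we have $\pi-k\eta(r)=O(|1-r|)$. The denominator in $\Phi$ is then $O((1-r)^2)$, and $\Phi(r)\to+\infty$. So the minimum is attained, which proves (ii).

Now let $1\le\gamma<2$. The function $\nu$ is increasing, with $\nu(r_0)=\cos(\pi/k)$ and $\nu(1)=1$. Thus $-r_0^k\in\Omega$, and $f(-r_0^k)=2\gamma/(1+r_0^k)$. By (11), this is the least value of $f$ on the disc $|\lambda|\le r_0^k$. It remains to show that $\Phi(r)\ge f(-r_0^k)$ for $r_0<r<1$.

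Write $r^k=\exp(-x)$, $r_0^k=\exp(-2h)$ and $\psi=k\eta(r)\in(0,\pi)$. The required inequality is $\sinh x/(\cosh x+\cos\psi)\ge\tanh h$, that is,

$$(12)\qquad \sinh(x-h)\ge\sinh h\,\cos\psi .$$

On $[0,2h/k]$ the function

$$g(t)=-\ln\nu(\exp(-t))=t-\ln\big(1-(\gamma-1)\exp(2t)\big)+\ln(2-\gamma)$$

is convex, vanishes at 0, and satisfies $g(t)\ge t$. Also $g(2h/k)=-\ln\cos(\pi/k)$. Since $-t^{-2}\ln\cos t$ increases on $(0,\pi/2)$,

$$\frac x{2h}\,g(2h/k)\ \ge\ g(x/k)=\ln\cos\frac\psi k-\ln\cos\frac\pi k\ \ge\ \Big(1-\frac{\psi^2}{\pi^2}\Big)g(2h/k).$$

Therefore $x-h\ge hs$, where $s=1-2\psi^2/\pi^2$. The same monotonicity gives

$$2h\le-k\ln\cos(\pi/k)\le(9/k)\ln2\le3\ln2,$$

so $h\coth h\le1+h^2/3<2$.

We finish with three cases, using the fact that $(1-\cos\psi)/\psi^2$ decreases on $(0,\pi]$. If $\psi\le\pi/2$, convexity of $\sinh$ on $[0,h]$ gives

$$\sinh hs\ge\sinh h-h(1-s)\cosh h\ge(1-4\psi^2/\pi^2)\sinh h\ge\sinh h\cos\psi .$$

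If $\psi>\pi/2$ and $s\ge0$, then $\sinh hs\ge0\ge\sinh h\cos\psi$. If $s<0$, then $\sinh hs\ge s\sinh h\ge\sinh h\cos\psi$. This proves (12), and with it (i). QED

To compare this with Theorem 1(i), note that for AOR

$$\omega P=(2-\gamma)D+(\gamma-\omega)A .$$

Let $0<\gamma<2$. Once $\omega>\gamma+(2-\gamma)/k$, the matrix $P$ is indefinite for $A=J$ and for all definite matrices near $J$. For those definite matrices a step can increase the energy. Nevertheless,

$$(13)\qquad \omega_k(\gamma)>\gamma+(2-\gamma)/k .$$

Indeed, take a minimizing $\lambda$ in (11) and a nonzero solution $G$ of (9) for SOR with parameter $\gamma$. Adding the equations (9) and taking real parts gives

$$(f(\lambda)-\gamma)\,e^TGe=(2-\gamma)\operatorname{tr}G .$$

We have $e^TGe\le k\operatorname{tr}G$, with equality only for multiples of $J$. These do not solve (9), since the rows of $X$ have different sums. This proves (13).

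We turn to inexact diagonal solves. Fix nonzero HPSD blocks $D_1,\dots,D_k$ and arbitrary matrices $H_1,\dots,H_k$ of the same orders. One step of the method is the sweep

$$(14)\qquad x_i\leftarrow x_i+H_i(b-Ax)_i,\qquad i=1,\dots,k .$$

Block SOR is the case $H_i=\omega D_i^+$. Let $T_i$ be the restriction of $I-D_i^{1/2}H_iD_i^{1/2}$ to $R(D_i)$. When all $D_i$ and $H_i$ are nonsingular, (14) has $B=\operatorname{diag}(H_i^{-1})-L$, and $P$ is positive definite exactly when every $\|T_i\|<1$.

For $u\in R(D_i)$ with $\|u\|\le1$, define $r_i(u)\ge0$ and $\theta_i(u)\in[0,\pi/2]$ by

$$(15)\qquad r_i^2=1-\|u\|^2+\|T_iu\|^2,\qquad r_i\cos\theta_i=\big|1-\|u\|^2+(T_iu,u)\big|,$$

with $\theta_i=0$ if $r_i=0$.

**Theorem 5:** The sweep (14) is convergent for every HPSD matrix with block-diagonal $D$ if and only if

$$r_1(u_1)\cdots r_k(u_k)<1$$

whenever the vectors $u_i\in R(D_i)$ have norm at most one, are not all zero, and satisfy

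$$(16)\qquad 2\max_i\theta_i(u_i)\le\sum_i\theta_i(u_i).$$

**Proof:** By the polar decomposition, the matrices in question are exactly those of the form $A=V^*V$ with

$$V=[V_1D_1^{1/2},\dots,V_kD_k^{1/2}],$$

where the $V_i$ are isometries of the spaces $R(D_i)$ into a common space $\mathbb C^N$. Let $\bar x$ solve (1), and put $y=V(x-\bar x)$. The $i$th update replaces $y$ by $S_iy$, where

$$S_i=I-V_i(I-T_i)V_i^* .$$

Each $S_i$ leaves $Y=R(V)$ invariant and is the identity on $Y^\perp$. Let $S=S_k\cdots S_1$. The sweep is convergent exactly when $S$ has spectral radius less than one on $Y$. For then $y$ decays geometrically and the corrections to $x$ are summable, while conversely convergence forces $y\to0$.

If $y$ is a unit vector and $u=V_i^*y$, then $\|S_iy\|=r_i(u)$. When this is nonzero, $\theta_i(u)$ is the angle between the complex lines through $y$ and $S_iy$.

Suppose that $Sy_0=\lambda y_0$ with $0\ne y_0\in Y$ and $|\lambda|\ge1$. Put $y_i=S_iy_{i-1}$ and $u_i=V_i^*y_{i-1}/\|y_{i-1}\|$. The $u_i$ are not all zero, since otherwise $y_0\perp Y$. The product of the $r_i(u_i)$ is $|\lambda|$. The lines through $y_0,\dots,y_k$ form a closed polygon, and the angle between lines is a metric, so (16) holds. This proves sufficiency.

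For necessity, let $u_1,\dots,u_k$ satisfy the stated restrictions while $\prod r_i\ge1$. We first find unit vectors $f_0,\dots,f_k=f_0$ in $\mathbb R^3$ with angle $\theta_i$ between $f_{i-1}$ and $f_i$. For this purpose we may relabel cyclically so that $\theta_k$ is largest. The chains $f_0,\dots,f_{k-1}$ with angles $\theta_1,\dots,\theta_{k-1}$ form a connected set. So it suffices to find one chain whose ends are at angle at most $\theta_k$, and one whose ends are at angle at least $\theta_k$.

For the first, move along a great circle, always stepping toward $f_0$. For the second, move away from $f_0$ along a great circle until the angle first reaches or exceeds $\theta_k$. This happens by (16), and the angle is then at most $2\theta_k\le\pi$. Take each later step in a direction orthogonal to both $f_0$ and the current vector. Such a step multiplies the inner product with $f_0$ by a number in $[0,1]$, so that product stays at most $\cos\theta_k$.

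Now regard the $f_i$ as vectors in $\mathbb C^{n+3}$. In $R(D_i)\oplus\mathbb C$, consider the two vectors

$$u_i\oplus\sqrt{1-\|u_i\|^2},\qquad T_iu_i\oplus\sqrt{1-\|u_i\|^2}.$$

By (15), they have the same Gram matrix as $f_{i-1}$ and $c_if_i$, for some complex $c_i$ of modulus $r_i$. Hence an isometry into $\mathbb C^{n+3}$ takes the first pair to the second. Let $V_i$ be its restriction to $R(D_i)$.

Then $V_i^*f_{i-1}=u_i$ and $S_if_{i-1}=c_if_i$. Thus $f_0$ is an eigenvector of $S$ for an eigenvalue of modulus at least one. Its component in $Y$ is nonzero, since otherwise all the $u_i$ would vanish. So the sweep is not convergent for $V^*V$. QED

**Corollary:** (i) If $\|T_i\|\ge1$ for two values of $i$, then (14) fails to converge for some HPSD matrix with block-diagonal $D$.

(ii) Suppose that $H_i=D_i^+$ for all $i\ne j$. Then (14) is convergent for every HPSD matrix with block-diagonal $D$ if and only if

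$$(17)\qquad r_j(u)\cos^{k-1}\frac{\theta_j(u)}{k-1}<1\qquad\text{for all }u\in R(D_j),\quad 0<\|u\|\le1 .$$

For $k=2$ this says that the numerical radius of $T_j$ is less than one.

**Proof:** For (i), choose unit vectors $u_i,u_j$, $i\ne j$, that are not shortened by $T_i$ and $T_j$, respectively. Label them so that $\theta_i(u_i)\le\theta_j(u_j)$. For $0\le t\le1$ we have $r_j(tu_j)\ge1$, and $\theta_j(tu_j)$ is continuous and vanishes at $t=0$. So $\theta_j(tu_j)=\theta_i(u_i)$ for some $t$. The vectors $u_i$ and $tu_j$, with zero in the other blocks, violate the condition of the theorem.

For (ii), we have $T_i=0$ for $i\ne j$, so $r_i=\sqrt{1-\|u_i\|^2}$, and $r_i=\cos\theta_i$ unless $r_i=0$. Choices with $u_j=0$, or with a zero factor, therefore satisfy the condition. Otherwise (16) gives $\sum_{i\ne j}\theta_i\ge\theta_j$. Since $\ln\cos$ is concave and decreasing, the product is largest when each of these $\theta_i$ equals $\theta_j/(k-1)$. That choice satisfies (16), and gives (17).

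For $k=2$, the left side of (17) is $|1-\|u\|^2+(T_ju,u)|$. This is less than one for all $0<\|u\|\le1$ exactly when it is so for all unit vectors. QED

Thus at most one block can violate Keller's condition, and for every $k$ one block can. In (ii), take

$$T_j=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad a^2=\frac k{k-1}.$$

Let $u$ have components $v_1,v_2$, and suppose $r_j>0$. Since $T_ju$ has second component zero, $|v_2|\le\sin\theta_j\le\theta_j$. Hence $r_j^2\le1-|v_1|^2+\theta_j^2/(k-1)$. Now (17) follows from $\cos t<\exp(-t^2/2)$ for $0<t\le\pi/2$ when $\theta_j>0$, and from $v_1\neq0$ when $\theta_j=0$.

Our conditions concern classes of matrices. A method that violates them may still converge for a particular $A$. We also have no closed form for the minimum in Theorem 4(ii).

The smallest case of Theorem 4 shows the gain over Keller's condition. Let $k=3$ and $\gamma=1$, so that AOR is extrapolated Gauss–Seidel. On the full class, Theorem 1(i) guarantees convergence for $0<\omega<4/3$. The exact range is $0<\omega<16/9$. Both numbers are visible in the matrices

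$$A(\tau)=\begin{bmatrix}1&\tau&\tau\\ \tau&1&\tau\\ \tau&\tau&1\end{bmatrix},\qquad -\tfrac12\le\tau\le1 .$$

For $\omega>4/3$, the matrix $P$ is indefinite when $\tau$ is near 1. For $\tau=-\frac12$, the Gauss–Seidel matrix has eigenvalues $1$, $0$ and $-\frac18$. Hence $T$ has the eigenvalue $1-9\omega/8$, which reaches $-1$ at $\omega=16/9$.

## References

G. P. Barker, A. Berman and R. J. Plemmons [1978].
Positive diagonal solutions to the Lyapunov equations.
Linear and Multilinear Algebra, 5, 249–256.

A. Frommer, R. Nabben and D. B. Szyld [2008].
Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods.
SIAM J. Matrix Anal. Appl., 30, 925–938.

M. Griebel [1994].
Multilevel algorithms considered as iterative methods on semidefinite systems.
SIAM J. Sci. Comput., 15, 547–565.

A. Hadjidimos [1978].
Accelerated overrelaxation method.
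Math. Comp., 32, 149–157.

A. Hadjidimos and A. Yeyios [1980].
The principle of extrapolation in connection with the accelerated overrelaxation method.
Linear Algebra Appl., 30, 115–128.

H. B. Keller [1965].
On the solution of singular and semidefinite linear systems by iteration.
SIAM J. Numer. Anal., 2, 281–290.

Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov [2006].
On the convergence of iterative methods for semidefinite linear systems.
SIAM J. Matrix Anal. Appl., 28, 634–641.

C.-K. Li, Y.-T. Poon and N.-S. Sze [2008].
Eigenvalues of the sum of matrices from unitary similarity orbits.
SIAM J. Matrix Anal. Appl., 30, 560–581.

A. Megretski and A. Rantzer [1997].
System analysis via integral quadratic constraints.
IEEE Trans. Automat. Control, 42, 819–830.

P. Oswald and W. Zhou [2017].
Random reordering in SOR-type methods.
Numer. Math., 135, 1207–1220.

S. S. Pratapsi, J. Gouveia, L. Novo and E. F. Galvão [2025].
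An elementary characterization of Bargmann invariants.
arXiv preprint.

E. K. Ryu, R. Hannah and W. Yin [2022].
Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry.
Math. Program., 194, 569–619.

R. Schreiber [1982].
Generalized iterative methods for semidefinite linear systems.
Manuscript NA-82-03, Computer Science Department, Stanford University.

W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong [2023].
Nearly optimal bounds for cyclic forgetting.
Advances in Neural Information Processing Systems, 36.

J. Xu and L. Zikatanov [2002].
The method of alternating projections and the method of subspace corrections in Hilbert space.
J. Amer. Math. Soc., 15, 573–597.

D. Young [1954].
Iterative methods for solving partial difference equations of elliptic type.
Trans. Amer. Math. Soc., 76, 92–111.

R. Yu and J. Diakonikolas [2026].
Tight convergence bounds for the classical Kaczmarz method.
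arXiv:2609.32034.
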